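# Optimal Convergence Rates in Nonparametric Regression with Fractional Errors and Long-Memory Leverage

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that a mean function $g\in\mathcal C^k$ is observed on an equidistant design with FARIMA-type errors of memory parameter $d=\alpha/2\in(-\frac12,\frac12)$. For regular iid innovations, Feng and Beran showed that the optimal rate for $g^{(\nu)}(x_0)$ has exponent $r_\nu(\alpha)=(1-\alpha)(k-\nu)/(2k+1-\alpha)$. We examine how far this extends to conditionally normal martingale difference innovations of known law. It extends to all ARCH($\infty$) innovations with finite variance and positive intercept. It fails when the volatility is a bounded, smooth, strictly monotone function of the past innovations fractionally integrated to an order $D\in(0,\frac12)$, subject to upper and lower bounds on the slope. For $d\ne D$ the optimal exponent is then $\min\{r_\nu(\alpha-2D),(1-\alpha)/2\}$ at every $x_0\in(0,1]$, and it stays at $r_\nu(\alpha)$ for $x_0=0$. For $d=D$ and $x_0\in(0,1]$ it is the iid exponent $r_\nu(0)$. In particular, there are uncorrelated, conditionally normal errors with almost constant conditional variance under which a twice differentiable trend can be estimated at a point at the rate $n^{-1/2}$.

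*Keywords:* Minimax rate, nonparametric regression, long memory, antipersistence, leverage effect, martingale difference innovations.

## 1 Introduction

We study the estimation of $g^{(\nu)}(x_0)$ from the observations

$$Y_i=g(i/n)+\xi_i,\qquad i=1,\dots,n. \tag{1.1}$$

Here $0\le\nu<k$ are integers, and $g$ belongs to the class $\mathcal C^k(M)$ of functions on $[0,1]$ whose derivatives of orders $0,\dots,k$ exist and are bounded by $M$. The errors $\xi_i$ come from passing innovations $\varepsilon_i$ through a causal and invertible filter, and their spectral density satisfies

$$f(\lambda)\sim c_f|\lambda|^{-\alpha}\quad(\lambda\to0),\qquad -1<\alpha<1. \tag{1.2}$$

Put

$$r_\nu(a)=\frac{(1-a)(k-\nu)}{2k+1-a},\qquad a<1, \tag{1.3}$$

which is a decreasing function of $a$. Stone (1980) found the optimal rate $n^{-r_\nu(0)}$ for iid errors, and Hall and Hart (1990) found $n^{-r_0(\alpha)}$ for Gaussian long-memory errors. Fractional Gaussian noise was studied further by Wang (1996) and Schmidt-Hieber (2014). Feng and Beran (2013) proved that $n^{-r_\nu(\alpha)}$ is optimal for all $\alpha\in(-1,1)$ and all $x_0\in[0,1]$, provided that the innovations are iid with a regular density.

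The two halves of their result rest on very different assumptions. The mean squared error of a local polynomial estimator involves only second moments, so the upper bound holds for any stationary uncorrelated innovations. Feng and Beran point to this slack in their Remark 6, with a reference to FARIMA-GARCH errors (Beran and Feng, 2001). Their lower bound uses independence. Yet the innovations of the financial series that motivate the model are usually taken to be conditionally heteroscedastic.

Our purpose is to find out whether the lower bound survives conditional heteroscedasticity. For conditionally normal GARCH and ARCH($\infty$) innovations with finite variance it does (Theorem 3). We then consider a model with *long-memory leverage*, in which the volatility responds to the signed past innovations with weights of order $j^{D-1}$, $0<D<\frac12$. Under the conditions of Section 3.1, with a known error law and $\alpha\neq2D$, the optimal rate at every $x_0\in(0,1]$ is

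$$n^{-r_\nu(\alpha-2D)}+n^{-(1-\alpha)/2} \tag{1.4}$$

(Theorems 1 and 2). This is faster than $n^{-r_\nu(\alpha)}$ by a power of $n$, although the spectral density is that of the iid case and the conditional variance may be arbitrarily close to constant.

The gain arises because the volatility measures the accumulated shocks and is unaffected by the trend. Most of the low-frequency noise can therefore be estimated and subtracted. The second term of (1.4) comes from shocks that occurred before the sample began. The same shocks force the rate back to $n^{-r_\nu(\alpha)}$ at $x_0=0$, so the two end points have different optimal rates.

The volatility model is that of Doukhan, Grublytė and Surgailis (2016), a nonlinear version of the LARCH model of Robinson (1991) and Giraitis, Robinson and Surgailis (2000). Slowly decaying leverage in index returns is discussed by Giraitis et al. (2004) and Bardet (2021). The closest statistical work is Beran (2006), on M-estimators of location for LARCH processes, and Beran and Feng (2007), on local polynomial estimators for fractionally filtered LARCH errors. Both concern particular estimators. We know of no earlier minimax result for (1.1) with long-memory leverage. Rates made up of a nonparametric term and the rate of the sample mean also occur under random design (Yang, 2001), where the randomness of the design supplies the gain.

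Section 2 introduces the errors and the estimator. The assumptions and theorems are in Section 3 and the lemmas in Section 4. All proofs are collected in the appendix.

## 2 The error process and the estimator

### 2.1 The error process

A *fractional filter of order* $s$ is a power series
$$F(z)=\sum_{j\ge0}F_jz^j=(1-z)^{-s}\vartheta(z),$$
where $\vartheta$ has real coefficients, $\vartheta(0)=1$, and $\vartheta$ is analytic and zero-free in a neighbourhood of the closed unit disc. Every causal and invertible FARIMA$(p,s,q)$ filter is of this kind. Orders add under multiplication and change sign under inversion. Since the coefficients of $\vartheta$ decay geometrically,

$$|F_j|\le C(1+j)^{s-1},\qquad\text{and}\qquad F_j\sim \frac{\vartheta(1)}{\Gamma(s)}\,j^{s-1}\ \text{ if }s>0, \tag{2.1}$$

where $\vartheta(1)>0$. For $s=0$ the $F_j$ decay geometrically.

Let $B$ be the backshift operator. Fix fractional filters $\psi$ of order $d=\alpha/2\in(-\frac12,\frac12)$ and $\chi$ of order $D\in(0,\frac12)$. Let $z_i$, $i\in\mathbb Z$, be iid standard normal variables and $\mathcal F_i=\sigma(z_j:j\le i)$. The errors are

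$$\xi_i=\psi(B)\varepsilon_i,\qquad \varepsilon_i=\sigma_iz_i, \tag{2.2}$$

and their volatility is

$$\sigma_i=V(U_{i-1}),\qquad U_i=\chi(B)\varepsilon_i. \tag{2.3}$$

If $V$ is decreasing, negative shocks raise the future volatility. The $\varepsilon_i$ are stationary martingale differences (see Remark 1), so $f(\lambda)=(2\pi)^{-1}E\varepsilon_0^2\,|\psi(e^{\mathrm i\lambda})|^2$ and (1.2) holds.

The filter $\varphi=\psi/\chi$, which leads from $U$ to $\xi$, has order
$$d_*=d-D\in(-1,\tfrac12).$$

### 2.2 The corrected local polynomial estimator

Fix $x_0\in(0,1]$ and set

$$m=\big\lceil n^{2k/(2k+1-2d_*)}\big\rceil,\qquad h=m/n. \tag{2.4}$$

Then $h^k\asymp m^{d_*-1/2}$ and $h^{k-\nu}\asymp n^{-r_\nu(\alpha-2D)}$.

Let $\sum_i\ell_iY_i$ be the local polynomial estimator of $g^{(\nu)}(x_0)$ of degree $k-1$, with bandwidth $h$ and the one-sided kernel $W(u)=\max\{0,-u(1+u)\}$. We shall subtract from it an estimate of its stochastic error $\sum_i\ell_i\xi_i$. Throughout, $Y_j$ is set to zero for $j\le0$.

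First remove the trend by a causal high-pass filter. With $A=m^{-1}(B+\dots+B^m)$ and $K=1-(1-A)^{k+1}$, put

$$\hat\varepsilon_j=(1-K)\psi(B)^{-1}Y_j,\qquad \hat U^0_j=(1-K)\varphi(B)^{-1}Y_j. \tag{2.5}$$

This also removes the low frequencies of $U$, which we restore from the squared residuals. Let $S=V^2$ and, for $r=0,1,\dots$, define

$$\tilde U^r_j=\hat U^r_j+\frac{\hat\varepsilon_{j+1}^2-S(\hat U^r_j)}{S'(\hat U^0_j)},\qquad \hat U^{r+1}_j=\hat U^0_j+K\tilde U^r_j\qquad(1\le j<n), \tag{2.6}$$

with $\tilde U_j^r=0$ for $j\le0$. The first formula is a Newton step with a frozen derivative. We stop at $R=\lceil1/(1-2D)\rceil$.

Finally, let $w_j=\sum_{i\ge j}\ell_i\varphi_{i-j}$ for $j\in\mathbb Z$, and $\mathcal J=\{j\in\mathbb Z:nx_0/2\le j<nx_0\}$. The estimator is

$$\hat g^{(\nu)}(x_0)=\sum_i\ell_iY_i-\sum_{j\in\mathcal J}w_j\tilde U^R_j. \tag{2.7}$$

The second sum plays the part of a control variate.

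## 3 Optimal convergence rates

### 3.1 Assumptions on the volatility

Write $|c|_2$ for the $\ell^2$-norm of a sequence $c$. The lower bounds require only the first of the following conditions.

**(V1)** $V\ge v_0>0$, and $V$ is Lipschitz with a constant $L$ such that $q:=L|\chi|_2<1$.

**(V2)** $V\le v_1<\infty$, $V$ has two bounded continuous derivatives, and $|V'(u)|\ge c_0\exp(-C_0|u|)$ for all $u$ and some $c_0,C_0>0$.

**Remark 1.** Under (V1), the map $\varepsilon\mapsto(V(\chi(B)\varepsilon_{i-1})z_i)_i$ is an $L^2$-contraction, with constant $q$, on the martingale difference sequences of the form $\varepsilon_i=H(z_i,z_{i-1},\dots)$. Its fixed point is the stationary solution of (2.2) and (2.3) that we use; see Doukhan et al. (2016).

**Remark 2.** Both conditions hold for $V(u)=1-\kappa\tanh u$ with $0<\kappa<1/|\chi|_2$. For small $\kappa$, every conditional law of $\varepsilon_i$ is a centred normal law with variance close to one.

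### 3.2 Lower bounds to convergence rates

We call $\rho_n$ a *lower bound* at $x_0$ if, for some $c>0$,

$$\liminf_{n\to\infty}\ \inf_T\sup_{g\in\mathcal C^k(M)}P_g\big(|T-g^{(\nu)}(x_0)|\ge c\rho_n\big)>0. \tag{3.1}$$

The infimum runs over all measurable functions $T$ of $Y_1,\dots,Y_n$. As in the lower bound of Feng and Beran, the error law is fixed and $T$ may depend on it. We call $\rho_n$ *achievable* if some estimator has maximal mean squared error $O(\rho_n^2)$ over $\mathcal C^k(M)$, and *optimal* if it has both properties.

**Theorem 1.** *Consider model (1.1) with errors (2.2) and (2.3), and assume (V1).*

*(a) The sequence $n^{-r_\nu(\alpha-2D)}$ is a lower bound at every $x_0\in(0,1]$.*

*(b) If $d\ne D$, then $n^{-(1-\alpha)/2}$ is a lower bound at every $x_0\in(0,1]$, and $n^{-r_\nu(\alpha)}$ is a lower bound at $x_0=0$.*

Part (a) follows from the two-point method used by Hall and Hart and by Feng and Beran, with an additional term for the volatility. Part (b) needs a different argument, because a deterministic shift of the unobserved innovations also shifts their volatility and is too costly in likelihood. We add a small drift to the unobserved innovations and let the volatility react to it. The resulting change in the errors is random but smooth, and we absorb it in a random mean function.

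### 3.3 Achievability

**Theorem 2.** *Consider model (1.1) with errors (2.2) and (2.3), and assume (V1) and (V2).*

*(a) At every $x_0\in(0,1]$ the optimal rate is $n^{-r^*}$, where*
$$r^*=\begin{cases}\min\{r_\nu(\alpha-2D),\ (1-\alpha)/2\},&d\ne D,\\[2pt] r_\nu(0)=(k-\nu)/(2k+1),&d=D.\end{cases}$$
*It is achieved by the estimator (2.7).*

*(b) If $d\ne D$, the optimal rate at $x_0=0$ is $n^{-r_\nu(\alpha)}$.*

**Remark 3.** We always have $r^*>r_\nu(\alpha)$. Take $k=2$, $\nu=0$ and $\psi=1$, so that the errors are uncorrelated. Stone's exponent $2/5$ is replaced by
$$\min\Big\{\frac{2+4D}{5+2D},\ \frac12\Big\},$$
which equals $1/2$ for all $D\ge1/6$. For $k=2$, $\nu=0$ and $d=D=0.4$, the exponent rises from $2/21$ to $2/5$. The case $d=D$ is special because $\varphi$ then has geometrically decaying coefficients, so that $\xi_i$ is essentially determined by recent values of $U$.

**Remark 4.** No estimator that is linear in the data shares this gain. Its mean squared error is the same as under Gaussian errors with the same spectral density, and there $n^{-r_\nu(\alpha)}$ is a lower bound.

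The next theorem shows that volatility clustering alone leaves the rate unchanged.

**Theorem 3.** *Consider model (1.1) with errors (2.2), where $\varepsilon_i$ is the causal stationary solution, with finite variance, of*
$$\sigma_i^2=v_0^2+\sum_{j\ge1}b_j\varepsilon_{i-j}^2,\qquad v_0>0,\quad b_j\ge0,\quad\sum_jb_j<1. \tag{3.2}$$
*Then $n^{-r_\nu(\alpha)}$ is the optimal rate at every $x_0\in[0,1]$.*

For the existence of this solution see Giraitis, Kokoszka and Leipus (2000). The theorem covers conditionally normal FARIMA-GARCH errors with finite variance, and it allows hyperbolically decaying $b_j$.

**Remark 5.** The estimator (2.7) uses $\psi$, $\chi$ and $V$. This suffices to rule out an extension of the lower bound $n^{-r_\nu(\alpha)}$, which is a statement about a fixed error law. We do not treat adaptation to an unknown law, nor the point $x_0=0$ when $d=D$.

## 4 Auxiliary results

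### 4.1 Notation and basic inequalities

Positive constants $c$ and $C$ may depend on $k,\nu,M,x_0$ and the error law, but not on $n$ or $g$. We take $n$ to be large. The $L^p$-norm is $\|\cdot\|_p$. We write $X_j=\mathcal O(a_n)$ if $\|X_j\|_p\le C_pa_n$ for every $p<\infty$, uniformly in $g\in\mathcal C^k(M)$ and in the stated range of $j$. By Hölder's inequality such bounds can be multiplied.

Let KL denote Kullback–Leibler divergence. The formula for normal laws and the inequality $\log x\le x-1$ give, for $\sigma,\sigma'\ge v_0$,

$$\mathrm{KL}\big(N(\mu,\sigma^2),N(\mu',\sigma'^2)\big)\le\frac{(\mu-\mu')^2+3(\sigma-\sigma')^2}{2v_0^2}. \tag{4.1}$$

Under (V2), successive conditioning and Fatou's lemma give, for deterministic $c\in\ell^2$,

$$E\exp\Big(\sum_jc_j\varepsilon_j\Big)\le\exp\big(v_1^2|c|_2^2/2\big). \tag{4.2}$$

For martingale differences $\zeta_j=\mathcal O(1)$, Burkholder's inequality (Hall and Heyde, 1980, Theorem 2.10) and Minkowski's inequality give

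$$\sum_jc_j\zeta_j=\mathcal O(|c|_2). \tag{4.3}$$

We also need a smooth interpolation of the coefficients of $\varphi$.

**Lemma 1.** *If $d_*\ne0$, there is a smooth function $\Pi$ on $[1,\infty)$ such that $\Pi(j)=\varphi_j$ for integers $j\ge1$ and, for each $r\ge0$, $\Pi^{(r)}(t)\sim a_rt^{d_*-1-r}$ as $t\to\infty$, with $a_r\ne0$.*

### 4.2 Two ways of perturbing the model

Let $Q_g$ be the joint law of $(\varepsilon_j)_{j\le0}$ and $(Y_1,\dots,Y_n)$.

**Lemma 2.** *Let $g_i=g(i/n)$ for $1\le i\le n$, $g_i=0$ for $i\le0$, and $\eta_i=\psi(B)^{-1}g_i$. Under (2.3) and (V1),*
$$\mathrm{KL}(Q_g,Q_0)\le C\sum_{i=1}^n\big\{\eta_i^2+(\varphi(B)^{-1}g_i)^2\big\}.$$
*Under (3.2), $\mathrm{KL}(Q_g,Q_0)\le C\sum_{i=1}^n\eta_i^2$.*

The sum $\sum\eta_i^2$ is the quantity in Lemma 2 of Feng and Beran. The other term accounts for the information carried by the volatility.

For the second perturbation put $m_0=\lceil n^{2k/(2k+1-\alpha)}\rceil$ and

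$$N=\begin{cases}n,&x_0>0,\\ m_0,&x_0=0,\end{cases}\qquad s_n=(n/N)^\nu N^{d-1/2}. \tag{4.4}$$

Thus $s_n=n^{-(1-\alpha)/2}$ if $x_0>0$, and $s_n\asymp n^{-r_\nu(\alpha)}$ if $x_0=0$.

**Lemma 3.** *Assume (V1) and $d\ne D$, and let $\tau\in(0,1)$. Let $\gamma$ be a standard normal vector in $\mathbb R^N$, independent of $\varepsilon=(\varepsilon_j)_{j\le n}$. There are smooth functions $g_\gamma$, linear in $\gamma$, and a random pair $(\varepsilon',\gamma')$ with $\varepsilon'_j=\varepsilon_j$ for $j\le-2N$, such that:*

*(i) $P(g_\gamma\notin\mathcal C^k(M))\le C\tau$;*

*(ii) $g_\gamma(i/n)+\psi(B)\varepsilon_i=g_{\gamma'}(i/n)+\psi(B)\varepsilon'_i$ for $i=1,\dots,n$;*

*(iii) $\mathrm{KL}(\operatorname{law}(\varepsilon',\gamma'),\operatorname{law}(\varepsilon,\gamma))\le C\tau^2$;*

*(iv) $P\big(|g_\gamma^{(\nu)}(x_0)-g_{\gamma'}^{(\nu)}(x_0)|\ge c\tau^2s_n\big)\to1$.*

*The constants do not depend on $\tau$.*

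### 4.3 Recovering the accumulated shocks

In this subsection $x_0\in(0,1]$, and (V1) and (V2) hold.

**Lemma 4.** *For $nx_0/4\le j\le n$,*
$$\hat\varepsilon_j=\varepsilon_j-K\varepsilon_j+\beta_j,\qquad\hat U^0_j=U_j-KU_j+\beta'_j.$$
*Each of $\beta_j$ and $\beta_j'$ is the sum of a deterministic term bounded by $Cm^{-1/2}$ and a linear form in $(\varepsilon_l)_{l\le0}$ whose coefficients have $\ell^2$-norm at most $Cm^{-1/2}$.*

The next lemma says that the iteration (2.6) recovers $U$ up to martingale noise and a small remainder, whatever the trend is.

**Lemma 5.** *For $j\in\mathcal J$,*
$$\tilde U^R_j=U_j+\zeta_{j+1}+\mathcal O(m^{D-1}),$$
*where $\zeta_{j+1}=\mathcal O(1)$ is $\mathcal F_{j+1}$-measurable and $E(\zeta_{j+1}\mid\mathcal F_j)=0$.*

**Lemma 6.** *The weights satisfy*
$$\Big(\sum_{j\in\mathcal J}w_j^2\Big)^{1/2}+m^{D-1}\sum_{j\in\mathcal J}|w_j|\le Ch^{k-\nu}.$$
*The variable $Z_n=\sum_i\ell_i\xi_i-\sum_{j\in\mathcal J}w_jU_j$ satisfies $\|Z_n\|_2\le Cn^{d-1/2}$ if $d\ne D$, and $\|Z_n\|_2\le Ce^{-cn}$ if $d=D$.*

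## Appendix: Proofs

**Proof of Lemma 1.** Write $\varphi(z)=(1-z)^{-d_*}\vartheta(z)$. Choose $\varrho>1$ such that $\vartheta$ is analytic and zero-free in a neighbourhood of $\{|z|\le\varrho\}$. Apply Cauchy's formula to this disc, slit along $[1,\varrho]$. Since $d_*<1$, the singularity at $1$ is integrable, and
$$\varphi_j=I(j)+\omega_j,\qquad I(t)=\frac{\sin\pi d_*}{\pi}\int_1^\varrho\vartheta(y)(y-1)^{-d_*}y^{-t-1}\,dy,\qquad|\omega_j|\le C\varrho^{-j}.$$
Differentiating under the integral and substituting $y=e^{u/t}$ gives
$$I^{(r)}(t)\sim(-1)^r\,\frac{\sin\pi d_*}{\pi}\,\vartheta(1)\,\Gamma(1+r-d_*)\,t^{d_*-1-r}.$$
The constant is not zero, because $d_*$ is not an integer. Take a smooth function $b$ supported in $(-\frac12,\frac12)$ with $b(0)=1$, and put $\Pi(t)=I(t)+\sum_j\omega_jb(t-j)$. All derivatives of the last sum decay exponentially. ◇

**Proof of Lemma 2.** Condition on $(\varepsilon_j)_{j\le0}$, whose law does not depend on $g$. Subtract $\sum_{j\le0}\psi_{i-j}\varepsilon_j$ from $Y_i$, $1\le i\le n$, and apply $\psi(B)^{-1}$ with zero initial values. This is a one-to-one transformation of the data that does not involve $g$. It yields $X_i=\varepsilon_i+\eta_i$ under $Q_g$ and $X_i=\varepsilon_i$ under $Q_0$. Put $X_j=\varepsilon_j$ for $j\le0$.

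Given the past, $X_i$ has law $N(\eta_i,\sigma_{i,g}^2)$ under $Q_g$ and $N(0,\sigma_{i,0}^2)$ under $Q_0$. Here $\sigma_{i,g}$ is the volatility computed from $(X_j-\eta_j)_{j<i}$, and $\sigma_{i,0}$ is computed from $(X_j)_{j<i}$. Under (2.3),
$$|\sigma_{i,g}-\sigma_{i,0}|\le L|\chi(B)\eta_{i-1}|=L|\varphi(B)^{-1}g_{i-1}|.$$
Under (3.2), the triangle inequality in $\ell^2$ gives $|\sigma_{i,g}-\sigma_{i,0}|^2\le\sum_jb_j\eta_{i-j}^2$, and the sum of this over $i\le n$ is at most $\sum_{i\le n}\eta_i^2$. In both cases the chain rule for KL and (4.1) finish the proof. ◇

**Proof of Lemma 3.** By (4.4) we have $nx_0\le N\le n$ and $(n/N)^rN^{d-1/2}\le1$ for $0\le r\le k$. Index $\gamma$ by $\mathcal I=\{-2N+1,\dots,-N\}$.

*The random mean function.* Put
$$g_\gamma(x)=\tau N^D\sum_{l\in\mathcal I}\gamma_l\,\Pi(nx-l),\qquad x\ge0.$$
This function and its derivatives vanish at infinity. Hence, by Lemma 1, for $0\le r\le k$,
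$$E\sup_{x\ge0}|g_\gamma^{(r)}(x)|\le\int_0^\infty\|g_\gamma^{(r+1)}(x)\|_2\,dx\le C\tau N^{D+1/2}n^{r+1}\int_0^\infty(N+nx)^{d_*-2-r}dx.$$
The right side is at most $C\tau(n/N)^rN^{d-1/2}\le C\tau$. Markov's inequality gives (i).

*The coupling.* Let $\mu=\tau^2N^{-1/2}$ and write $U'=\chi(B)\varepsilon'$. Set $\varepsilon'_j=\varepsilon_j$ for $j\le-2N$, and define recursively
$$\varepsilon'_j=V(U'_{j-1})z_j+\mu,\qquad j\in\mathcal I.$$
Let $\delta_j=U'_j-U_j$ for $j\in\mathcal I$, and $\delta_j=0$ otherwise. Then set
$$\varepsilon'_j=\varepsilon_j+\mu_j,\quad\mu_j=\chi(B)^{-1}\delta_j\quad(-N<j\le n),\qquad\gamma'_l=\gamma_l-\frac{\delta_l}{\tau N^D}\quad(l\in\mathcal I).$$
We now have $\varepsilon'_j-\varepsilon_j=\chi(B)^{-1}\delta_j$ for all $j\le n$. Therefore $U'_j=U_j$ for $j>-N$, and for $1\le i\le n$,
$$\psi(B)(\varepsilon'_i-\varepsilon_i)=\varphi(B)\delta_i=\sum_{l\in\mathcal I}\Pi(i-l)\delta_l=g_\gamma(i/n)-g_{\gamma'}(i/n).$$
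This is (ii).

*The size of $\delta$.* Let $\bar\chi_t=\chi_0+\dots+\chi_t$. These are the coefficients of a fractional filter of order $D+1$, so $\bar\chi_t\sim ct^D$. For $j\in\mathcal I$,

$$\delta_j=\mu\bar\chi_{j+2N-1}+\sum_{l\in\mathcal I,\ l\le j}\chi_{j-l}u_lz_l,\qquad u_l=V(U'_{l-1})-V(U_{l-1}). \tag{A.1}$$

The $u_lz_l$ are martingale differences, and $|u_l|\le L|\delta_{l-1}|$. The number $\Delta=\max_j\|\delta_j\|_2$ is finite by induction on $j$, and (A.1) gives $\Delta\le C\mu N^D+q\Delta$. Thus

$$\Delta\le C\tau^2N^{D-1/2}. \tag{A.2}$$

*The divergence.* Given $\mathcal F_{j-1}$, each of $\varepsilon_j$ and $\varepsilon'_j$ is a strictly increasing affine function of $z_j$, and the two sequences generate the same filtration. The transition kernel of the original process, evaluated at the primed past, is $N(0,V(U'_{j-1})^2)$. The actual conditional law of $\varepsilon_j'$ is
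$$N(\mu,V(U'_{j-1})^2)\ \text{ for }j\in\mathcal I,\qquad N(\mu_j,V(U_{j-1})^2)\ \text{ for }j>-N.$$
The variances can differ only at $j=-N+1$. Given $\varepsilon'$, the vector $\gamma'$ is normal with identity covariance and mean $-(\delta_l)_{l\in\mathcal I}/(\tau N^D)$. By the chain rule and (4.1), the divergence in (iii) is at most

$$C\Big(N\mu^2+\Delta^2+\sum_{-N<j\le n}\|\mu_j\|_2^2\Big)+\frac{N\Delta^2}{2\tau^2N^{2D}}. \tag{A.3}$$

The filter $1/\chi$ has order $-D$. With $t=j+N\ge1$, (2.1) gives
$$\|\mu_j\|_2\le C\Delta\sum_{l\in\mathcal I}(j-l)^{-1-D}\le C\Delta\min\{t^{-D},Nt^{-1-D}\}.$$
Since $D<\frac12$, we obtain $\sum_j\|\mu_j\|_2^2\le C\Delta^2N^{1-2D}\le C\tau^4$. By (A.2), the quantity (A.3) is at most $C\tau^2$. This is (iii).

*The separation.* We have
$$G:=g_\gamma^{(\nu)}(x_0)-g_{\gamma'}^{(\nu)}(x_0)=\sum_{j\in\mathcal I}p_j\delta_j,\qquad p_j=n^\nu\Pi^{(\nu)}(nx_0-j).$$
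As $N\le nx_0-j\le3N$, Lemma 1 shows that the $p_j$ have a common sign and that $|p_j|\asymp p:=n^\nu N^{d_*-1-\nu}$. Note that $pN^{D+1/2}=s_n$. From (A.1) and (A.2),
$$|EG|\ge cp\mu N^{D+1}=c\tau^2s_n,$$
$$\operatorname{var}G=\sum_{l\in\mathcal I}\Big(\sum_{j\in\mathcal I,\ j\ge l}p_j\chi_{j-l}\Big)^2Eu_l^2\le CN(pN^D)^2\Delta^2\le C\tau^4s_n^2N^{2D-1}.$$
Since $N^{2D-1}\to0$, Chebyshev's inequality gives (iv). ◇

**Proof of Theorem 1.** (a) Let $\Psi$ be smooth and supported in $(-1,1)$, with $\Psi^{(\nu)}(0)\ne0$. With $m$ and $h$ from (2.4), put

$$g(x)=ah^k\Big\{\Psi\Big(\frac{x-x_0}h\Big)-\Psi\Big(\frac{x-x_0}h+2\Big)\Big\}. \tag{A.4}$$

For small $a>0$, its restriction to $[0,1]$ lies in $\mathcal C^k(M)$. Let $g_i=g(i/n)$ for all $i\ge1$, and $g_i=0$ for $i\le0$. This sequence is supported in an interval of length $4m$, and both its supremum and its total variation are at most $Cah^k$. Its Fourier transform $\mathcal G$ therefore satisfies

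$$|\mathcal G(\lambda)|\le Cah^k\min\{m,|\lambda|^{-1}\},\qquad|\lambda|\le\pi. \tag{A.5}$$

Once $3h<x_0$ we also have $\sum_ig_i=0$, and hence $|\mathcal G(\lambda)|\le Cah^km^2|\lambda|$.

Let $F$ be a fractional filter of order $-s$, where $-1<s<\frac12$. Parseval's identity applies to $F(B)g_i$, because $(g_i)$ is the first difference of a finitely supported sequence and $(1-z)F(z)$ has summable coefficients. It gives

$$\sum_i(F(B)g_i)^2\le C\int_{-\pi}^\pi|\mathcal G(\lambda)|^2|\lambda|^{2s}d\lambda\le Ca^2h^{2k}m^{1-2s}. \tag{A.6}$$

Use this with $s=d$ and with $s=d_*<d$. Lemma 2 and (2.4) yield $\mathrm{KL}(Q_g,Q_0)\le Ca^2$. By Pinsker's inequality, the two error probabilities of any test between $0$ and $g$ add up to at least $1-Ca$. Also $|g^{(\nu)}(x_0)|=a|\Psi^{(\nu)}(0)|h^{k-\nu}$. Every estimator thus errs by at least half this amount, with probability at least $(1-Ca)/2$, under one of the two hypotheses. A small $a$ gives (3.1).

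(b) Use Lemma 3, and let $T$ be any estimator. Let $\mathcal E$ be the set of pairs $(\varepsilon,\gamma)$ for which $T$, computed from the data $g_\gamma(i/n)+\psi(B)\varepsilon_i$, differs from $g_\gamma^{(\nu)}(x_0)$ by at least $c\tau^2s_n/2$. By (ii), $T$ takes the same value for $(\varepsilon,\gamma)$ and $(\varepsilon',\gamma')$. So (iv) gives
$$P((\varepsilon,\gamma)\in\mathcal E)+P((\varepsilon',\gamma')\in\mathcal E)\ge1-o(1).$$
By (iii) and Pinsker's inequality, these two probabilities differ by at most $C\tau$. Since $\gamma$ is independent of $\varepsilon$, (i) now gives
$$\sup_{g\in\mathcal C^k(M)}P_g\big(|T-g^{(\nu)}(x_0)|\ge c\tau^2s_n/2\big)\ge P((\varepsilon,\gamma)\in\mathcal E)-C\tau\ge\tfrac12-C'\tau-o(1),$$
uniformly in $T$. A small $\tau$ gives (3.1) with $\rho_n=s_n$. ◇

**Proof of Lemma 4.** Let $F=1/\psi$ and $s=d$, or $F=1/\varphi$ and $s=d_*$. In both cases $F$ has order $-s$. Let $\kappa_l$ be the coefficients of $(1-K)F$, and put $J=k+1$. We first show that

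$$\sum_l|\kappa_l|\,l^k\le Cm^{k-s},\qquad\sum_l\kappa_l\,l^r=0\quad(0\le r<k). \tag{A.7}$$

We have $1-A(z)=(1-z)P(z)$, where $P$ is a polynomial of degree $m-1$ with nonnegative coefficients and $P(1)\le m$. So $(1-K)F=P^J\cdot(1-z)^JF$, and (2.1) gives $|\kappa_l|\le Cm^Jl^{-1-J-s}$ for $l\ge2Jm$. Since $s>-1$, these terms contribute at most $Cm^{k-s}$ to the first sum in (A.7).

For $l<2Jm$ we treat $F$ and $KF$ separately. By (2.1), $\sum_{l<2Jm}|F_l|l^k\le Cm^{k-s}$. Next,
$$AF=m^{-1}(z-z^{m+1})(1-z)^{-1}F,$$
and $(1-z)^{-1}F$ has order $1-s$. The first $2Jm$ coefficients of $AF$ thus have absolute sum at most $Cm^{-s}$. The same holds for $KF$, because $K$ is $A$ times a fixed polynomial in $A$. This proves the first claim in (A.7). The second holds because $J+s>k$, so that the derivatives of $\sum_l\kappa_lz^l$ of order less than $k$ vanish at $z=1$.

Let $nx_0/4\le j\le n$. By Taylor's theorem, $g((j-l)/n)=T_j(l/n)+O((l/n)^k)$ for $0\le l<j$, where $T_j$ is a polynomial of degree less than $k$ with bounded coefficients. For $l\ge j$ we have $1+|T_j(l/n)|\le C(l/n)^k$. Since $\sum_{l\ge0}\kappa_lT_j(l/n)=0$, it follows that

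$$\Big|\sum_{l<j}\kappa_l\,g\Big(\frac{j-l}n\Big)\Big|+\sum_{l\ge j}|\kappa_l|\le Cn^{-k}\sum_l|\kappa_l|l^k\le Ch^km^{-s}\le Cm^{-1/2}. \tag{A.8}$$

The last step uses $s\ge d_*$. Finally,
$$\sum_{l<j}\kappa_lY_{j-l}=\sum_{l\ge0}\kappa_l\xi_{j-l}+\sum_{l<j}\kappa_l\,g\Big(\frac{j-l}n\Big)-\sum_{l\ge j}\kappa_l\xi_{j-l}.$$
The first term on the right is $(1-K)\varepsilon_j$ if $F=1/\psi$, and $(1-K)U_j$ if $F=1/\varphi$. By (A.8) and $|\psi|_2<\infty$, the other two terms have the asserted form. ◇

**Proof of Lemma 5.** The coefficients of $K$ are bounded by $C/m$ and are supported on the lags $1,\dots,(k+1)m$. Also $|\operatorname{cov}(U_0,U_l)|\le C(1+|l|)^{2D-1}$ by (2.1). Hence $K\varepsilon_j$ and $KU_j$ are linear forms in $\varepsilon$ whose coefficients have $\ell^2$-norms at most $Cm^{-1/2}$ and $C\theta$ respectively, where $\theta=m^{D-1/2}$.

Put $e_j=\hat\varepsilon_j-\varepsilon_j$ and $t^r_j=\hat U^r_j-U_j$. For $nx_0/4\le j\le n$, Lemma 4 and (4.3) show that $e_j$ is $\mathcal F_{j-1}$-measurable and that
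$$e_j=\mathcal O(m^{-1/2}),\qquad t_j^0=\mathcal O(\theta).$$
By Lemma 4 and (4.2), $E\exp(b|\hat U^0_j|)$ is uniformly bounded for each fixed $b$. Since $|S'(u)|\ge2v_0c_0\exp(-C_0|u|)$, we get $1/S'(\hat U^0_j)=\mathcal O(1)$.

From (2.6) we have $\tilde U^r_j-U_j=\zeta_{j+1}+\Theta^r_j$, where
$$\zeta_{j+1}=\frac{\varepsilon_{j+1}^2-S(U_j)+2e_{j+1}\varepsilon_{j+1}}{S'(\hat U^0_j)},$$
$$\Theta^r_j=\frac{e_{j+1}^2+t^r_jS'(U_j+t^0_j)-\{S(U_j+t^r_j)-S(U_j)\}}{S'(\hat U^0_j)}.$$
The variables $U_j$, $\hat U^0_j$ and $e_{j+1}$ are $\mathcal F_j$-measurable, and $\varepsilon_{j+1}$ has conditional mean zero and conditional variance $S(U_j)$. Thus $\zeta_{j+1}$ has the stated properties. Since $S''$ is bounded,

$$|\Theta_j^r|\le\frac{e_{j+1}^2+C|t_j^r|(|t_j^r|+|t_j^0|)}{|S'(\hat U_j^0)|}. \tag{A.9}$$

Let $\theta_r=\max\{\theta^{r+1},m^{-1/2}\}$, so that $m^{-1/2}\le\theta_r\le\theta_0=\theta$. We show by induction on $r\le R$ that
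$$t_j^r=\mathcal O(\theta_r),\qquad\Theta_j^r=\mathcal O(\theta\theta_r)\qquad\text{for }\ nx_0/4+r(k+1)m\le j<n.$$
The first bound holds for $r=0$, and for each $r$ it implies the second by (A.9). By (2.6) and Lemma 4,
$$t_j^{r+1}=\beta'_j+K(\tilde U^r_j-U_j)=\beta_j'+K\zeta_{j+1}+K\Theta_j^r.$$
By (4.3), on the range of $j$ belonging to $r+1$, this is $\mathcal O(m^{-1/2}+\theta\theta_r)=\mathcal O(\theta_{r+1})$. This completes the induction.

The choice of $R$ gives $\theta_R=m^{-1/2}$, and so $\Theta^R_j=\mathcal O(m^{D-1})$. As $m=o(n)$, the range of $j$ contains $\mathcal J$. ◇

**Proof of Lemma 6.** The normalized moment matrix of the local polynomial fit converges to a positive definite matrix. Therefore $\ell_i=h^{-\nu}m^{-1}P_n(u_i)W(u_i)$, where $u_i=(i-nx_0)/m$ and $P_n$ is a polynomial of degree less than $k$ with bounded coefficients. In particular, $\ell_i=0$ unless $nx_0-m<i<nx_0$, and

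$$|\ell_i|\le Ch^{-\nu}m^{-1},\qquad|\ell_i-\ell_{i+1}|\le Ch^{-\nu}m^{-2}. \tag{A.10}$$

The fit reproduces polynomials of degree less than $k$. So the $\ell_i$ annihilate polynomials of degree less than $\nu$.

Let $y=nx_0-j$. If $y\le0$, then $w_j=0$. If $0<y\le2m$, we sum by parts. The partial sums $\bar\varphi_t=\varphi_0+\dots+\varphi_t$ are $O((1+t)^{d_*})$ by (2.1), and $d_*>-1$, so

$$|w_j|=\Big|\sum_{i\ge j}(\ell_i-\ell_{i+1})\bar\varphi_{i-j}\Big|\le Ch^{-\nu}m^{d_*-1}. \tag{A.11}$$

If $d_*=0$ and $y>2m$, then $|w_j|\le Ch^{-\nu}e^{-cy}$. In this case $\sum_i\ell_i\xi_i=\sum_jw_jU_j$, and all assertions follow from this bound and (A.11).

From now on let $d_*\ne0$. For $y>2m$, expand $\varphi_{i-j}=\Pi(i-j)$ about $y$, with a remainder of order $\nu$. Lemma 1 and (A.10) give

$$|w_j|\le Cn^\nu y^{d_*-1-\nu}\le Ch^{-\nu}y^{d_*-1}. \tag{A.12}$$

By (A.11) and (A.12),
$$\sum_jw_j^2\le Ch^{-2\nu}m^{2d_*-1}\le Ch^{2(k-\nu)},\qquad\sum_{j\in\mathcal J}|w_j|\le Ch^{-\nu}m^{d_*}h^{-\max(d_*,0)}.$$
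If $d_*>0$, then $h^{-1}\le h^{-k}\le Cm$. For either sign of $d_*$ we therefore have
$$m^{D-1}\sum_{j\in\mathcal J}|w_j|\le Ch^{-\nu}m^{d_*}m^{\max(d,D)-1}\le Ch^{-\nu}m^{d_*-1/2}\le Ch^{k-\nu}.$$

It remains to bound $Z_n$. Because $\psi=\varphi\chi$, the coefficient of $\varepsilon_l$ in $\sum_i\ell_i\xi_i$ is the finite sum $\sum_{j\ge l}w_j\chi_{j-l}$. Let $j_0$ be the largest integer less than $nx_0/2$. Then
$$Z_n=\sum_{t\ge0}c_t\varepsilon_{j_0-t},\qquad c_t=\sum_{u=0}^tw_{j_0-u}\chi_{t-u}.$$
The first inequality in (A.12) gives
$$|c_t|\le C\sum_{u=0}^t(n+u)^{d_*-1}(1+t-u)^{D-1}.$$
For $t\le n$ this is at most $Cn^{d-1}$. For $t>n$, splitting the sum at $u=t/2$ bounds it by $C(t^{d-1}+n^{d_*}t^{D-1})$. Since $d,D<\frac12$, we conclude that $\sum_tc_t^2\le Cn^{2d-1}$. ◇

**Proof of Theorem 2.** (a) By (2.7),
$$\hat g^{(\nu)}(x_0)-g^{(\nu)}(x_0)=\Big\{\sum_i\ell_ig(i/n)-g^{(\nu)}(x_0)\Big\}+Z_n-\sum_{j\in\mathcal J}w_j(\tilde U_j^R-U_j).$$
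The first term is $O(h^{k-\nu})$, by polynomial reproduction, Taylor's theorem and (A.10). The last term is $\mathcal O(h^{k-\nu})$, by Lemma 5, (4.3) and Lemma 6. The middle term is bounded in Lemma 6. Since $h^{k-\nu}\asymp n^{-r_\nu(\alpha-2D)}$ and $n^{d-1/2}=n^{-(1-\alpha)/2}$, the rate $n^{-r^*}$ is achieved. It is a lower bound by Theorem 1.

(b) The lower bound is in Theorem 1(b). For the upper bound use the ordinary local polynomial estimator with bandwidth $h_0=m_0/n$ and the reflected kernel $W(-u)$. Its weights satisfy (A.10) with $m_0$ and $h_0$ in place of $m$ and $h$. Its bias is $O(h_0^{k-\nu})$. Since $f(\lambda)\le C|\lambda|^{-\alpha}$, its variance is at most

$$Ch_0^{-2\nu}\int_{-\pi}^\pi\min\{1,(m_0|\lambda|)^{-2}\}\,|\lambda|^{-\alpha}d\lambda\le Ch_0^{-2\nu}m_0^{\alpha-1}\le Ch_0^{2(k-\nu)}. \tag{A.13}$$

Finally, $h_0^{k-\nu}\asymp n^{-r_\nu(\alpha)}$. ◇

**Proof of Theorem 3.** The innovations are uncorrelated, so (A.13) applies, with the kernel $W(u)$ if $x_0>0$ and $W(-u)$ if $x_0=0$. This proves achievability.

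For the lower bound use (A.4) with $m_0$ and $h_0$ in place of $m$ and $h$. The bound (A.5) holds for every $x_0\in[0,1]$. For $F=1/\psi$ and $s=d\in(-\frac12,\frac12)$ it already implies (A.6), since $F$ has square summable coefficients. The second part of Lemma 2 gives
$$\mathrm{KL}(Q_g,Q_0)\le Ca^2h_0^{2k}m_0^{1-\alpha}\le Ca^2.$$
The two-point argument in the proof of Theorem 1(a) now shows that $h_0^{k-\nu}\asymp n^{-r_\nu(\alpha)}$ is a lower bound. ◇
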